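# One Round of Communication Suffices for Distributed Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## An Exact Bit Frontier in Regular Models and the Value of a Global Synchronization

Working paper • January 2027 • Theoretical research note

## Abstract

A local jackknife followed by a global Newton step is known to reproduce the centralized maximum likelihood estimator (MLE) to first order when $N$ observations are split among $K=o(N^{7/8})$ workers. We remove both the restriction on $K$ and the second round of communication. The setting is a correctly specified, identifiable, regular model of fixed dimension $p$, with a locally uniformly asymptotically linear MLE. For every $1\le K\le N$, a single message of $b$ bits per worker gives first-order equivalence whenever $b-(p/2K)\log_2N\to\infty$. The same condition is necessary, however many rounds are allowed, provided the blocks grow or the score is not finitely supported. We then fix $b$, assume $N/K\to\infty$ and $K/\log N\to\infty$, and allow shared randomness. The smallest limiting scaled squared gap to the MLE, in the worst case over a parameter ball, is asymptotic as $b\to\infty$ to a constant times $b\,2^{-2b/p}$ with one round. With two or more rounds it is asymptotic to a constant times $2^{-2b/p}$. We identify both constants. Their ratio is determined by the optimal sphere-packing density of $\mathbb R^p$.

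**Keywords:** distributed maximum likelihood; first-order equivalence; one-shot estimation; indirect inference; quantization; sphere packing.

**JEL codes:** C13, C55, C63.

**Contents.** 1 Introduction · 2 Model, protocols, and regularity · 3 Bias removal at the coordinator · 4 One round and the exact frontier · 5 The exponential model revisited · 6 The value of a synchronization at a fixed budget · 7 Communication and computation costs · 8 Limitations and open problems · 9 Conclusion · Statements · References · A Two Gaussian quantization bounds · B Passage to the Gaussian experiment

## 1. Introduction

When a sample of size $N$ is stored in $K$ blocks of size $m=N/K$, one would like to recover the centralized MLE without moving the data. Averaging the local MLEs leaves a bias of order $1/m$, which is negligible only for $K=o(N^{1/2})$. Boucher and GPT-6.1 (2026) combine a half-block jackknife with one global Newton step and reach $K=o(N^{7/8})$. A higher-order correction takes them to $K=o(N^{11/12})$. Both procedures use two rounds of real-valued messages. Their note leaves open what frontier links synchronizations, transmitted bytes and precision.

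One line of earlier work relaxes the restriction on $K$ by spending more communication. After the analysis of averaging by Zhang et al. (2013), Huang and Huo (2019) added a Newton round, and Jordan et al. (2019) and Fan et al. (2023) iterated such rounds. Montagnani et al. (2026) and Zhang (2026) keep a single round and transmit higher derivative tensors. Liu and Ihler (2014) use the model itself to combine local MLEs.

A second line counts bits and mostly determines rates of convergence. It includes Barnes et al. (2020) for parametric models and Salehkaleybar et al. (2021) for convex losses. For one-bit mean estimation, Miao (2026) and Lau and Scarlett (2026) show that interaction does not improve the rate. Two papers are closest to ours. Cai and Wei (2024) find the minimax rate for a Gaussian mean under every bit budget, up to constant factors. Kipnis and Duchi (2022) find the exact adaptive efficiency of one-bit messages in certain scalar location models, and show that one round of adaptation attains it.

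We ask exactly how much communication first-order equivalence requires in a general regular model, and we prove two results.

1. **The frontier (Theorem 4.2).** One round with $b$ bits per worker suffices whenever $b-(p/2K)\log_2N\to\infty$. This covers every $K\le N$. If $m\to\infty$, or the score is not finitely supported, no interactive protocol succeeds with less.
2. **The value of a synchronization (Theorem 6.3).** Suppose $m\to\infty$ and $K/\log N\to\infty$, and allow shared randomness. At a large fixed budget $b$, a second round divides the optimal squared gap to the MLE by a factor asymptotic to an explicit constant times $b$. Further rounds do not improve the leading term.

Several ingredients are borrowed. The pattern of localizing the parameter, sending periodic refinement messages and inverting their mean is that of Cai and Wei (2024) in the Gaussian model. Inverting a model-implied mean is also the principle of indirect inference (Gouriéroux et al., 1993). Reusing labels periodically comes from coding with side information (Wyner and Ziv, 1976; Servetto, 2007), where nested lattices of fixed dimension are known to fall behind the Wyner–Ziv limit as the rate grows (Liu et al., 2006). What we add is full efficiency in general regular models at a necessary and sufficient budget, and sharp constants with converses that cover arbitrary encoders. All results are for fixed $p$, i.i.d. data and a correctly specified model.

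## 2. Model, protocols, and regularity

### 2.1 Partitioning and information exchange

Let $X_1,\dots,X_N$ be i.i.d. with law $P_\theta$ and density $f(\cdot;\theta)$, where $\theta$ lies in an open set $\Theta\subseteq\mathbb R^p$. Each of $K=K_N$ workers holds a block of $m=N/K$ observations. The coordinator holds no data.

In a **$b$-bit protocol** all parties see a random seed, independent of the data, which includes any private randomization. Bits are sent one at a time and are visible to everyone. The seed and the past bits determine whether the protocol stops and who speaks next. The next bit may also depend on the speaker's block. No worker sends more than $b$ bits in total. The output $\widetilde\theta$ is a function of the seed and the transcript $\Pi$.

A protocol has **one round** if each message depends only on the seed and the sender's block. It has **two rounds** if one such batch of messages is followed by a second batch that may depend on the first.

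For a fixed seed, every protocol has two elementary properties.

- **(P1)** There are at most $2^{Kb}$ transcripts, and at most $2^b$ once all blocks but one are fixed.
- **(P2)** Each event $\{\Pi=\pi\}$ is a product $\prod_kA_{k,\pi}$ of events concerning single blocks. The blocks are therefore independent given $\Pi$.

Conditioning on $\Pi$ always includes conditioning on the seed.

### 2.2 Regularity and the centralized benchmark

**Assumption 2.1** (Regular model). The map $\theta\mapsto s_\theta=\sqrt{f(\cdot;\theta)}$ into $L^2$ is injective and continuously Fréchet differentiable. The covariance $\mathcal I(\theta)$ of the score $\dot\ell_\theta=2\dot s_\theta/s_\theta$ is nonsingular for every $\theta$.

For a sample of size $n$ write
$$
S_{n,\theta}=n^{-1/2}\sum_{i=1}^n\dot\ell_\theta(X_i),\qquad 
\Psi_{n,\theta}=\mathcal I(\theta)^{-1}S_{n,\theta},\qquad 
Z_{n,\theta}=\mathcal I(\theta)^{-1/2}S_{n,\theta}.
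$$
A superscript $(k)$ marks a quantity computed from the data of worker $k$.

**Assumption 2.2** (Asymptotic linearity). The MLE $\widehat\theta_n$ satisfies $\sqrt n(\widehat\theta_n-\theta)-\Psi_{n,\theta}\to0$ in $P_\theta$-probability, uniformly on compact subsets of $\Theta$.

We use three standard consequences of Assumption 2.1 (Bickel et al., 1993, Chapter 2; van der Vaart, 1998, Chapters 6–7).

- **(F1)** The score has mean zero and $\mathcal I$ is continuous. For a bounded function $g$ of $n$ observations, $\vartheta\mapsto\mathbb E_\vartheta g$ is continuously differentiable with Jacobian $\sqrt n\,\mathbb E_\vartheta[gS_{n,\vartheta}^\top]$.
- **(F2)** The variables $\|S_{n,\theta}\|^2$, each under $P_\theta$, are uniformly integrable over $n\ge1$ and $\theta$ in a compact set. If $\theta_n\to\theta\in\Theta$, then $Z_{n,\theta_n}\Rightarrow\mathcal N(0,\mathrm{Id})$ under $P_{\theta_n}$.
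- **(F3)** Under $P_\theta$, the $n$-sample log-likelihood ratio of $\theta+u/\sqrt n$ to $\theta$ is $u^\top S_{n,\theta}-\frac12u^\top\mathcal I(\theta)u+o_p(1)$.

Throughout, $B(x,r)$ is a closed ball, $|H|$ is the volume of $H$, and $\operatorname{avg}_H=|H|^{-1}\int_H$. Floors, residues and medians of vectors are taken coordinatewise. The letter $Z$ alone denotes a standard normal vector. On the compact parameter set in use, $\Lambda\ge1$ denotes a common bound for $\|\mathcal I\|$ and $\operatorname{tr}\mathcal I^{-1}$.

**Remark 2.3** (Comparison of assumptions). Unlike Boucher and GPT-6.1 (2026), we need no bias expansion, no moments of the MLE and no Hessian. Our conditions concern all of $\Theta$, whereas theirs concern one true value, so the two sets are not nested. The proofs never use that $\widehat\theta_n$ maximizes the likelihood. Any estimator satisfying Assumption 2.2 can take its place.

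## 3. Bias removal at the coordinator

A jackknife cancels finitely many terms of the local bias. A coordinator who knows the model can instead compute the exact mean of whatever it receives.

Let $g$ be a bounded $\mathbb R^p$-valued function of $n$ observations, and possibly of an independent randomization. Let $\bar g$ be the average of $K$ independent copies, and put
$$
\mu(\vartheta)=\mathbb E_\vartheta g,\qquad A(\vartheta)=\mathbb E_\vartheta[gS_{n,\vartheta}^\top].
$$
Given a closed ball $B\subset\Theta$, the **calibrated estimator** is the solution of
$$
\boxed{\mu(\widetilde\theta)=\bar g,\qquad\widetilde\theta\in B.}\tag{1}
$$
If there is no unique solution, it is the center of $B$.

**Lemma 3.1** (Exact inversion). *Under Assumption 2.1, suppose $\|A-\mathrm{Id}\|\le1/2$ on $B$. Let $Y=\sqrt K(\bar g-\mu(\theta))$. On the event $B(\theta,2\|Y\|/\sqrt{Kn})\subseteq B$,*
$$
\sqrt{Kn}(\widetilde\theta-\theta)=\bar A^{-1}Y,\tag{2}
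$$
*where $\bar A$ is the average of $A$ over the segment from $\theta$ to $\widetilde\theta$.*

*Proof.* By (F1), the map $\vartheta\mapsto\vartheta+n^{-1/2}(\bar g-\mu(\vartheta))$ has Jacobian $\mathrm{Id}-A$, so it is $\frac12$-Lipschitz on $B$. It moves $\theta$ by $\|Y\|/\sqrt{Kn}$, and hence maps the smaller ball into itself. It therefore has a fixed point there, which is its only fixed point in $B$. Integrating the Jacobian of $\mu$ along the segment gives (2). □

**Proposition 3.2** (Only the variance matters). *Under Assumption 2.1, let $\Lambda$ be a bound as above on $B$, and let $0<\eta\le1/(2\sqrt\Lambda)$. Suppose that $B(\theta,\sigma/\sqrt{Kn})\subseteq B$ and*
$$
\sup_{\vartheta\in B}\operatorname{tr}\operatorname{Var}_\vartheta(g-\Psi_{n,\vartheta})\le\eta^2.\tag{3}
$$
*If the $Kn$ observations used belong to a sample of size $N\le(1+\eta^2)Kn$, then for all $x>0$,*
$$
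P_\theta\big(\|\sqrt N(\widetilde\theta-\theta)-\Psi_{N,\theta}\|>x\big)\le\frac{16\Lambda}{\sigma^2}+\frac{49\Lambda^2\eta^2}{x^2}.\tag{4}
$$

*Proof.* We have $A(\vartheta)-\mathrm{Id}=\operatorname{Cov}_\vartheta(g-\Psi_{n,\vartheta},S_{n,\vartheta})$. Cauchy–Schwarz gives $\|A-\mathrm{Id}\|\le\eta\sqrt\Lambda\le1/2$, and so $\|\bar A^{-1}-\mathrm{Id}\|\le2\eta\sqrt\Lambda$.

By independence, $\|Y-\Psi_{Kn,\theta}\|_{L^2}\le\eta$, whence $\|Y\|_{L^2}\le2\sqrt\Lambda$. Outside the event $\{2\|Y\|>\sigma\}$, which has probability at most $16\Lambda/\sigma^2$, Lemma 3.1 gives
$$
\|\sqrt{Kn}(\widetilde\theta-\theta)-\Psi_{Kn,\theta}\|\le\|Y-\Psi_{Kn,\theta}\|+2\eta\sqrt\Lambda\,\|Y\|.
$$
The right side has $L^2$ norm at most $5\Lambda\eta$. Multiply by $a=\sqrt{N/(Kn)}\le6/5$, and note that
$$
\mathbb E_\theta\|a\Psi_{Kn,\theta}-\Psi_{N,\theta}\|^2=(a^2-1)\operatorname{tr}\mathcal I(\theta)^{-1}\le\Lambda\eta^2 .
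$$
Outside the exceptional event, the error in (4) is thus dominated by a variable of $L^2$ norm at most $7\Lambda\eta$. Markov's inequality finishes the proof. □

Neither $K$ nor the bias of $g$ appears on the right side of (4). To choose $g$ and $B$ we need a pilot estimate, and the workers can share its cost.

**Lemma 3.3** (A shared pilot). *Under Assumptions 2.1 and 2.2, let $C\subset\Theta$ be compact and $\varepsilon>0$. There are $R$ and $n_0$ such that the following holds for all $K\ge1$ and $n\ge n_0$. In one round, $K$ workers with $n$ observations each can send at most $(p/2K)\log_2n+4p$ bits each and produce $t\in C$ with*
$$
\sup_{\theta\in C}P_\theta(\|t-\theta\|>R/\sqrt n)\le\varepsilon .
$$

*Proof.* We use the usual median bound. Suppose each of $r$ independent vectors is within $x$ of $\theta$ with probability at least $15/16$. If their median is not within $x$ of $\theta$ in the maximum norm, at least half of the vectors fail. This has probability at most
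$$
2^r16^{-r/2}=2^{-r}.\tag{5}
$$

Choose $R_0$ such that $\sup_{C}P_\theta(\|\widehat\theta_{n'}-\theta\|>R_0/\sqrt{n'})\le1/16$ for all large $n'$. Choose an integer $r\geq 1$ with $2^{-r}\le\varepsilon$. Choose $R_1\ge\sup_C\|\theta\|$ with $R_12^{j-1}\ge R_0\sqrt{2(r+j)}$ for all $j\ge1$. Set
$$
a=\Big\lceil\frac{\log_2n}{2K}\Big\rceil,\qquad J=\Big\lceil\frac{\log_2n}{2a}\Big\rceil\le K,\qquad\delta_j=\frac{R_12^{a(j-1)}}{\sqrt n}.
$$

Worker $j\le J$ forms $r+j$ groups of size $\lfloor n/(r+j)\rfloor$ and takes the median $T_j$ of their MLEs. Since $J\le\lceil\frac12\log_2n\rceil$, all groups are large when $n$ is. By (5), with probability at least $1-\varepsilon$ we have $\|T_j-\theta\|_\infty\le\delta_j$ for all $j\le J$. We work on this event.

Worker $j$ sends $\lfloor T_j/\delta_j\rfloor$ modulo $2^{a+3}$, at a cost of $p(a+3)$ bits. This reveals $y_j=\delta_j\lfloor T_j/\delta_j\rfloor$ modulo $8\delta_{j+1}$. Put $y_{J+1}=0$. As $\delta_{J+1}\ge R_1$, we have $\|y_j-\theta\|_\infty\le2\delta_j$ for every $j\le J+1$. Hence $\|y_j-y_{j+1}\|_\infty\le3\delta_{j+1}$, which is less than half the period.

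The coordinator therefore recovers $y_J,\dots,y_1$ in turn. A point $t\in C$ nearest to $y_1$ is within $4\sqrt p\,R_1/\sqrt n$ of $\theta$. □

## 4. One round and the exact frontier

**Proposition 4.1** (Fixed accuracy at bounded extra cost). *Under Assumptions 2.1 and 2.2, let $C\subset\Theta$ be compact and $\varepsilon>0$. There are $c_0$ and $N_0$ such that, whenever $N=Km\ge N_0$ and $b\ge(p/2K)\log_2N+c_0$, some deterministic one-round $b$-bit protocol satisfies*
$$
\sup_{\theta\in C}P_\theta\big(\|\sqrt N(\widetilde\theta-\theta)-\Psi_{N,\theta}\|>\varepsilon\big)\le\varepsilon.\tag{6}
$$

*Proof.* Take a compact neighborhood $C'\subset\Theta$ of $C$ and its constant $\Lambda$. Fix $\sigma$ and $\eta\le1/(2\sqrt\Lambda)$ so that the right side of (4), at $x=\varepsilon$, is at most $\varepsilon/2$.

*Large blocks.* Each worker reserves $n=\lceil m/(1+\eta^2)\rceil$ observations and uses the other $m-n$ for Lemma 3.3. Since $(m-n)/n\to\eta^2$, there is an $R$ such that, for large $m$ and all $K$, the pilot satisfies $\|t-\theta\|\le R/\sqrt n$ with probability at least $1-\varepsilon/2$. The pilot is independent of the reserved data, so we condition on it. Put $R'=R+\sigma$ and $B=B(t,R'/\sqrt n)$, which lies in $C'$ for large $m$.

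Let $\delta=2^{-s}$, with $s$ an integer so large that $\delta'=(1+\sqrt p)\delta\le1$. Along with its pilot bits, each worker sends
$$
\lfloor\sqrt n\,\widehat\theta_n/\delta\rfloor\bmod2^{2s+1},\tag{7}
$$
computed from its reserved data. This message does not depend on $t$. It tells the coordinator the value of
$$
v=\delta\lfloor\sqrt n\,\widehat\theta_n/\delta\rfloor-\sqrt n\,t
$$
modulo $2/\delta$. Let $g$ be the representative in $[-1/\delta,1/\delta)^p$. Then $\|g\|\le\|v\|$, and $g=v$ whenever $\|v\|<1/\delta$.

We verify (3). For $\vartheta\in B$ put $h=\sqrt n(\vartheta-t)$ and $W=\|\Psi_{n,\vartheta}\|+R'+1$. On the event $\mathcal E=\{\|v-h-\Psi_{n,\vartheta}\|\le\delta'\}$ we have $\|v\|\le W$, and so
$$
\|g-h-\Psi_{n,\vartheta}\|\le\delta'+2W\mathbf 1\{W\ge1/\delta\}.
$$
By (F2) we can fix $s$ so that the right side has $L^2(P_\vartheta)$ norm at most $\eta/2$ for all $n$ and all $\vartheta\in C'$.

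Off $\mathcal E$ the left side is at most $\sqrt p/\delta+W$. Assumption 2.2 gives $P_\vartheta(\mathcal E^c)\to0$ uniformly on $C'$, so by (F2) this contribution vanishes uniformly in $L^2$. Since $h$ is a constant, (3) holds for all $m\ge m_0$, with $m_0$ independent of $K$ and $t$.

When the pilot succeeds, $B$ contains $B(\theta,\sigma/\sqrt{Kn})$. Proposition 3.2 now gives (6). The cost is at most $(p/2K)\log_2N+p(2s+5)$ bits.

*Small blocks, $m<m_0$.* For each $\tau\in C$, choose a finitely valued function $g_\tau$ of one observation with $\mathbb E_\tau\|g_\tau-\Psi_{1,\tau}\|^2<\eta^2$. The quantity
$$
\mathbb E_\vartheta\|g_\tau-\Psi_{1,\vartheta}\|^2=\|g_\tau s_\vartheta-2\mathcal I(\vartheta)^{-1}\dot s_\vartheta\|_{L^2}^2
$$
is continuous in $\vartheta$. It thus stays below $\eta^2$ on some ball $B(\tau,3r_\tau)\subseteq C'$. Cover $C$ by finitely many of the balls $B(\tau,r_\tau)$, and let $r$ be the least of their radii.

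The pairs $(\theta,\theta')\in C^2$ with $\|\theta-\theta'\|\ge r$ form a compact set. By injectivity and continuity, there are finitely many events $F_j$ such that $\max_j|P_\theta(F_j)-P_{\theta'}(F_j)|$ is bounded away from zero on that set.

For each of its observations, a worker sends all the indicators $\mathbf 1_{F_j}$ and the values of the finitely many selected $g_\tau$. This takes a bounded number of bits.

The coordinator reserves $N'=\lceil N/(1+\eta^2)\rceil$ observations. From the others it computes the frequencies of the $F_j$, and picks $t\in C$ whose probabilities are closest to them in the maximum norm. By Chebyshev's inequality, $\|t-\theta\|<r$ with probability tending to one, uniformly on $C$.

It then picks a covering ball $B(\tau,r_\tau)$ containing $t$, and solves (1) on the reserved observations with $g=g_\tau$ and $B=B(\tau,3r_\tau)$. When the pilot succeeds, $B\supseteq B(\theta,r)$. Proposition 3.2, applied to $N'$ copies of size one, gives (6) for large $N$. □

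**Theorem 4.2** (The frontier for first-order equivalence). *Let Assumptions 2.1 and 2.2 hold. Let $K=K_N$ be any divisors of $N$ and $b=b_N$ any budgets, and consider the condition*
$$
\boxed{\,b-\frac{p}{2K}\log_2N\longrightarrow\infty.\,}\tag{8}
$$

*(a) If (8) holds, there are deterministic one-round $b$-bit protocols with*
$$
\sqrt N(\widetilde\theta-\widehat\theta_N)\xrightarrow{p}0\tag{9}
$$
*uniformly on compact subsets of $\Theta$. In particular, $\sqrt N(\widetilde\theta-\theta)\Rightarrow\mathcal N(0,\mathcal I(\theta)^{-1})$.*

*(b) Suppose that $m\to\infty$, or that for some $\theta$ the law of $\dot\ell_\theta(X)$ under $P_\theta$ is not finitely supported. If $b$-bit protocols with any number of rounds satisfy (9) at every $\theta\in\Theta$, then (8) holds.*

*Proof of (a).* Take increasing compact sets $C_j\subset\Theta$ whose interiors exhaust $\Theta$. Let $c_0(j)$ and $N_0(j)$ be the constants of Proposition 4.1 for $C_j$ and $\varepsilon=1/j$. Use the protocol for the largest $j\le N$ such that $N\ge N_0(j)$ and $b\ge(p/2K)\log_2N+c_0(j)$. By (8), this $j$ tends to infinity. Combine (6) with Assumption 2.2. □

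*Proof of (b).* Suppose that (9) holds everywhere and (8) fails. Pass to a subsequence on which $b\le(p/2K)\log_2N+c$ for some $c>0$, and on which $m$ is constant or tends to infinity.

Write $\operatorname{conc}(\xi;\lambda)=\max_xP(x\le\xi\le x+\lambda)$. The Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2) states that, for independent real $\xi_k$ and $0<\lambda\le\lambda'$,
$$
\operatorname{conc}\Big(\sum_k\xi_k;\lambda'\Big)\le C_0\frac{\lambda'}{\lambda}\Big(\sum_k\big(1-\operatorname{conc}(\xi_k;\lambda)\big)\Big)^{-1/2},\tag{10}
$$
with an absolute constant $C_0$.

Let $\xi_k$ be a fixed coordinate of $\Psi^{(k)}_{m,\theta}$. Let $\chi_k$ be its concentration at scale $\lambda$ under the conditional law given $\Pi$. We shall find $\theta$, a coordinate, $\lambda>0$ and $\alpha\in(0,\frac12]$ such that, along a further subsequence,
$$
P_\theta\Big(\sum_k(1-\chi_k)\ge\alpha K\Big)\ge\alpha.\tag{11}
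$$

This is enough. Put $\varepsilon=\lambda\sqrt\alpha/(2C_0)$. By (9) and Assumption 2.2, with probability tending to one $\sum_k\xi_k$ lies in an interval of length $\varepsilon\sqrt K$ determined by $\Pi$. On the event in (11), however, (P2) shows that any such interval has conditional probability at most $1-\alpha$. If $\varepsilon\sqrt K\ge\lambda$, this follows from (10). Otherwise it follows because some $\chi_k\le1-\alpha$, and adding independent terms cannot increase concentration. The interval is thus missed with probability at least $\alpha^2$, a contradiction.

*Case $m\to\infty$.* Take a closed ball $C\subset\Theta$ of positive radius. Choose $R$ so that $\limsup_NP_\theta(\sqrt N\|\widetilde\theta-\theta\|>R)\le1/8$ for all $\theta\in C$. Let $w_\theta=\prod_kP_\theta(A_{k,\Pi})$ be the probability, given the seed, of the realized transcript.

For a fixed seed, each transcript yields an output that is within $R/\sqrt N$ of a set of parameters of volume at most $(2R)^pN^{-p/2}$. By (P1), for $c'>c$,
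$$
\int_CP_\theta\big(\sqrt N\|\widetilde\theta-\theta\|\le R,\ w_\theta\le2^{-c'K}\big)\,d\theta\le2^{Kb}\,2^{-c'K}(2R)^pN^{-p/2}\le(2R)^p2^{c-c'}.
$$
Fix $c'$ so that this is at most $|C|/8$. The reverse Fatou lemma gives $\liminf_N\operatorname{avg}_CP_\theta(w_\theta>2^{-c'K})\ge3/4$. Applied once more, it gives a single $\theta$ with $P_\theta(w_\theta>2^{-c'K})\ge1/2$ along a subsequence.

On that event, at least $K/2$ of the factors $P_\theta(A_{k,\Pi})$ exceed $2^{-2c'}$. For these workers, $\chi_k\le2^{2c'}\operatorname{conc}(\xi_1;\lambda)$. Since $\xi_1$ has a nondegenerate normal limit, this is at most $1/2$ for a small fixed $\lambda$ and large $N$. So (11) holds with $\alpha=1/4$.

*Case $m$ constant.* Now $K=N/m$, so $b\le b_0$ for an integer $b_0$. By hypothesis there are a $\theta$ and a coordinate for which $\xi_1$ has infinite support. Choose $2^{b_0}+1$ support points, and $\lambda$ so that they are more than $3\lambda$ apart. Choose $\alpha$ so that the $\lambda$-neighborhood of each has probability at least $2\alpha$. Any $2^{b_0}$ intervals of length $\lambda$ together miss one of these neighborhoods.

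Let $I_k(\Pi)$ be an interval attaining $\chi_k$. By (P1), it takes at most $2^{b_0}$ values once the seed and the other blocks are fixed. Hence
$$
\mathbb E_\theta\chi_k=P_\theta(\xi_k\in I_k(\Pi))\le1-2\alpha .
$$
The variable $K^{-1}\sum_k(1-\chi_k)$ lies in $[0,1]$ and has mean at least $2\alpha$, which gives (11). □

**Corollary 4.3** (No restriction on the number of workers). *Under Assumptions 2.1 and 2.2, one round with $\lceil p\log_2N\rceil$ bits per worker gives (9) for every $K\le N$. If $K\ge\log N$, any budget $b\to\infty$ suffices, however slowly it grows.*

*Proof.* Both choices satisfy (8). □

**Remark 4.4** (The exception in the converse). Some hypothesis is needed in part (b). With one Bernoulli observation per worker, a single bit transmits all the data.

## 5. The exponential model revisited

Let $f(x;\theta)=\theta e^{-\theta x}$ with $\theta>0$. Assumption 2.1 holds with $\mathcal I(\theta)=\theta^{-2}$. Put $Y_n=\theta\bar X_n$, whose law does not depend on $\theta$. Then
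$$
\sqrt n(\widehat\theta_n-\theta)-\Psi_{n,\theta}=\theta\sqrt n\,(1-Y_n)^2/Y_n,
$$
which gives Assumption 2.2. The score has a continuous law. First-order equivalence is therefore possible if and only if $b-(\log_2N)/(2K)\to\infty$.

The calibration map is explicit here. Let $g_j$ be the value decoded from (7) when $\lfloor\sqrt n\,\widehat\theta_n/\delta\rfloor=j$. Let $\mathsf G_n$ be the $\mathrm{Gamma}(n,1)$ distribution function, with $\mathsf G_n(\infty)=1$. Then
$$
\mu(\vartheta)=\sum_{j\ge0}g_j\left[\mathsf G_n\Big(\frac{n^{3/2}\vartheta}{j\delta}\Big)-\mathsf G_n\Big(\frac{n^{3/2}\vartheta}{(j+1)\delta}\Big)\right].
$$

For $K\sim cN^{7/8}$, Boucher and GPT-6.1 (2026, Proposition 5.1) show that the scaled gap between their estimator and the MLE tends to $-4\theta c^4$. The gap of the protocol in Theorem 4.2 tends to zero for every $b\to\infty$. They also point out that one real number per worker recovers the MLE exactly in this model. Part (b) shows that a bounded number of bits cannot do so, even to first order.

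## 6. The value of a synchronization at a fixed budget

### 6.1 The gap and two geometric constants

Interaction does not move the frontier (8). It does affect how fast the gap closes as the budget grows. In this section Assumptions 2.1 and 2.2 hold, $b$ does not depend on $N$, $L=2^b$, and
$$
m\to\infty,\qquad K/\log N\to\infty.\tag{12}
$$
This includes $K\asymp N^\alpha$ for every $0<\alpha<1$.

Fix a closed ball $C\subset\Theta$ of positive radius. The **gap** of a sequence of protocols is
$$
\Gamma=\sup_{\theta\in C}\ \sup_{c>0}\ \limsup_{N\to\infty}\ \mathbb E_\theta\min\big\{N\|\mathcal I(\theta)^{1/2}(\widetilde\theta-\widehat\theta_N)\|^2,\ c\big\}.
$$
The truncation avoids moment assumptions on the MLE. Let $\Gamma_1(b)$, $\Gamma_2(b)$ and $\Gamma_\infty(b)$ be the infima of $\Gamma$ over one-round, two-round and unrestricted $b$-bit protocols.

Let $V_n(\xi)$ be the least value of $\mathbb E\operatorname{dist}(\xi,\mathcal C)^2$ over sets $\mathcal C\subset\mathbb R^p$ of at most $n$ points. Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2) provides a constant $Q_p\in(0,\infty)$ with the following property. If $\xi$ has density $\varphi$ and a finite moment of order greater than two, then $V_n(\xi)\sim Q_p\|\varphi\|_{p/(p+2)}\,n^{-2/p}$ as $n\to\infty$. In particular, for a convex body $H$,
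$$
V_n(\mathrm{Unif}(H))\sim Q_p(|H|/n)^{2/p},\qquad V_n(Z)\sim2\pi(1+2/p)^{1+p/2}Q_p\,n^{-2/p}.\tag{13}
$$

Let $\Delta_p$ be the optimal center density of sphere packings in $\mathbb R^p$, that is, the largest number of non-overlapping unit balls per unit volume. Equivalently, for a convex body $H$, the largest $2$-separated subset of $TH$ has $(\Delta_p+o(1))|TH|$ points as $T\to\infty$. Put
$$
c_p=\frac4p\,Q_p\,\Delta_p^{-2/p}.
$$

### 6.2 Reduction to quantization

The first lemma rests on the conditional mean of the score, which also describes the Fisher information of a quantized sample in Barnes et al. (2020).

**Lemma 6.1** (Projection bound). *For every sequence of protocols and every $\theta\in C$,*
$$
\limsup_N\frac1K\sum_{k=1}^K\mathbb E_\theta\big\|Z^{(k)}_{m,\theta}-\mathbb E_\theta[Z^{(k)}_{m,\theta}\mid\Pi]\big\|^2\le\Gamma.\tag{14}
$$

*Proof.* Let $W=Z_{N,\theta}$ and $W'=\sqrt N\mathcal I(\theta)^{1/2}(\widetilde\theta-\theta)$. Let $\mathsf P_r$ be the projection onto $B(0,r)$. By (P2), the average in (14) equals $\mathbb E_\theta\|W-\mathbb E_\theta[W\mid\Pi]\|^2$, which is at most $\mathbb E_\theta\|W-\mathsf P_rW'\|^2$. Moreover,
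$$
\|W-\mathsf P_rW'\|\le\|W-\mathsf P_rW\|+\min\{\|W-W'\|,2r\}.
$$
By Assumption 2.2, the $L^2$ norm of the last term has upper limit at most $\sqrt\Gamma$. By (F2), that of the first term tends to zero as $r\to\infty$, uniformly in $N$. □

For the upper bounds we spend $o(K)$ workers on a pilot. Form $\lfloor\sqrt{K/K_0}\rfloor$ groups of $K_0=\lceil\log_2N\rceil$ workers. In each group run Proposition 4.1 with $\varepsilon=1/32$, which is possible once $b\ge c_0+p/2$. Let $t$ be the median of the outputs, projected onto $C$. By Chebyshev's inequality and (5), this one-round pilot satisfies
$$
t-\theta=O_p\big((m\log N)^{-1/2}\big)\qquad\text{for all }\theta\in C.\tag{15}
$$

**Lemma 6.2** (From a quantizer to an estimator). *Suppose that, given $t$, the coordinator computes from the remaining workers' messages i.i.d. copies of a vector $G_t$, bounded uniformly in $N$ and $t$. Suppose there is a fixed joint law of $(e,Z)$, with $\mathbb E\|e\|^2=D$, such that*
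$$
(G_{t_N},Z_{m,\vartheta_N})\Rightarrow(Z+e,Z)\quad\text{under }P_{\vartheta_N}\tag{16}
$$
*whenever $\theta,t_N\in C$ and both $t_N$ and $\vartheta_N$ are within $o(m^{-1/2})$ of $\theta$. If $\Lambda\sqrt D<1/2$, then a calibrated estimator has $\Gamma\le D/(1-\sqrt D)^2$.*

*Proof.* Let $\omega=(\log N)^{-1/4}$. Solve (1) with $g=\mathcal I(t)^{-1/2}G_t$ and $B=B(t,\omega/\sqrt m)$, using the $K'\sim K$ remaining workers. By (15) and independence, we may treat $t$ as a deterministic sequence with $\|t-\theta\|\le\omega/(2\sqrt m)$.

Put $A_0=\mathrm{Id}+\mathbb E[eZ^\top]$, so that $\|A_0-\mathrm{Id}\|\le\sqrt D$. By (16) and (F2), $A(\vartheta)$ converges to $\mathcal I(\theta)^{-1/2}A_0\mathcal I(\theta)^{1/2}$ uniformly over $\vartheta\in B$. This limit is within $\Lambda\sqrt D<1/2$ of the identity.

Since $Y=O_p(1)$ and $K^{-1/2}=o(\omega)$, Lemma 3.1 applies with probability tending to one. With Assumption 2.2 it gives
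$$
\sqrt N\,\mathcal I(\theta)^{1/2}(\widetilde\theta-\widehat\theta_N)=\frac1{\sqrt{K'}}\sum_k\Big[A_0^{-1}\big(G_t^{(k)}-\mathbb E_\theta G_t\big)-Z^{(k)}_{m,\theta}\Big]+o_p(1).
$$
The summands are centered and i.i.d. Their second moment converges to
$$
\mathbb E\big\|A_0^{-1}\big(e-\mathbb Ee-\mathbb E[eZ^\top]Z\big)\big\|^2 .
$$
The inner vector is the residual from the linear regression of $e$ on $Z$, so its second moment is at most $D$. Finally, $\|A_0^{-1}\|\le(1-\sqrt D)^{-1}$, and the $o_p(1)$ term does not affect the limit of the truncated loss. □

### 6.3 Sharp constants

**Theorem 6.3** (One round against many). *Under Assumptions 2.1 and 2.2 and condition (12), as $b\to\infty$ with $L=2^b$,*
$$
\boxed{\ \Gamma_1(b)\sim\frac4p\,Q_p\,\Delta_p^{-2/p}\;\frac{\log L}{L^{2/p}},\qquad\Gamma_2(b)\sim\Gamma_\infty(b)\sim2\pi\Big(1+\frac2p\Big)^{1+p/2}\frac{Q_p}{L^{2/p}}.\ }\tag{17}
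$$

*Proof. Lower bound for any number of rounds.* Fix the seed and all blocks but the $k$th. By (P1), the conditional mean in (14) then takes at most $L$ values. So each summand is at least $V_L(Z_{m,\theta})$.

The functional $V_L^{1/2}$ is 1-Lipschitz for the quadratic Wasserstein distance, in which $Z_{m,\theta}\to Z$ by (F2). Hence $\Gamma_\infty(b)\ge V_L(Z)$.

*Upper bound for two rounds.* Broadcast $t$. Each remaining worker sends the index of the point $G_t$ nearest to $\sqrt m\,\mathcal I(t)^{1/2}(\widehat\theta_m-t)$ in a set attaining $V_L(Z)$. This map is continuous almost everywhere, so (16) holds with $D=V_L(Z)$. Lemma 6.2 and (13) complete the second assertion in (17).

*Lower bound for one round.* Given the seed, the $k$th message is a function $q$ of the $k$th block with at most $L$ values. The other messages are independent of that block. The $k$th summand of (14) is therefore an average, over the seed, of
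$$
d_{m,q}(\theta)=\mathbb E_\theta\big\|Z_{m,\theta}-\mathbb E_\theta[Z_{m,\theta}\mid q]\big\|^2\in[0,p].\tag{18}
$$
Average (14) over $C$ and use the reverse Fatou lemma to get
$$
\Gamma_1(b)\ge\liminf_{m\to\infty}\ \inf_q\ \operatorname{avg}_Cd_{m,q}.
$$
By Lemmas A.1 and B.1, the right side is at least $(c_p-o(1))L^{-2/p}\log L$.

*Upper bound for one round.* Take the period $\lambda$, the labelling $\ell$ and the decoder $F$ of Lemma A.2. Worker and coordinator must agree on the Fisher metric without communicating, and a randomly shifted grid achieves this.

From the seed, give each remaining worker independent vectors $U$ and $U'$, uniform on $[0,\lambda)^p$ and $[0,1)^p$ respectively. Define
$$
r(y)=m^{-1/4}\big(\lfloor m^{1/4}y+U'\rfloor-U'\big),\qquad M(y)=\mathcal I(r(y))^{1/2},
$$
with $M(y)=\mathrm{Id}$ if $r(y)\notin\Theta$. Put
$$
x=\sqrt m\,M(\widehat\theta_m)\widehat\theta_m+U,\qquad x_0=\sqrt m\,M(t)\,t+U.
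$$
The worker sends $\ell(x)$, which does not involve $t$. From this label and $x_0$, the coordinator computes $G_t=F(x-x_0,x_0)$.

Consider sequences as in (16). Given the data, the probability that $r(\widehat\theta_m)\ne r(t_N)$ is at most $m^{1/4}\|\widehat\theta_m-t_N\|_1=o_p(1)$. So, with probability tending to one,
$$
x-x_0=\sqrt m\,M(t_N)(\widehat\theta_m-t_N)=Z_{m,\vartheta_N}+o_p(1).
$$
Also, $x_0$ modulo $\lambda$ is uniform and independent of the data and of $U'$. As $F$ is continuous almost everywhere, (16) holds with $e=F(Z,U)-Z$. Lemmas 6.2 and A.2 give $\Gamma_1(b)\le(c_p+o(1))L^{-2/p}\log L$. □

**Corollary 6.4** (Exchange rate between bits and rounds). *Under the conditions of Theorem 6.3, as $b\to\infty$,*
$$
\frac{\Gamma_1(b)}{\Gamma_\infty(b)}\sim\frac{2\log2}{\pi p\,(1+2/p)^{1+p/2}\,\Delta_p^{2/p}}\;b .
$$
*One round matches the optimal interactive $b$-bit gap with $b+\frac p2\log_2b+O(1)$ bits per worker, and no fewer suffice.*

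*Proof.* Divide the two expressions in (17). For the second claim, solve $b'2^{-2b'/p}\asymp2^{-2b/p}$ for $b'$. □

The classical values $Q_1=1/12$, $Q_2=5/(18\sqrt3)$, $\Delta_1=1/2$ and $\Delta_2=1/(2\sqrt3)$ give Table 1.

**Table 1.** Leading terms of the optimal gap. They do not depend on the model.

| Dimension | One round | Two or more rounds |
|---|---|---|
| $p=1$ | $\frac43\,L^{-2}\log L$ | $\frac{\sqrt3\,\pi}{2}\,L^{-2}$ |
| $p=2$ | $\frac{10}9\,L^{-1}\log L$ | $\frac{20\pi}{9\sqrt3}\,L^{-1}$ |

## 7. Communication and computation costs

**Table 2.** Sufficient conditions for first-order equivalence. The first three rows are from Boucher and GPT-6.1 (2026), under their assumptions.

| Method | Rounds | Payload per worker | Range of $K$ |
|---|---|---|---|
| Average of local MLEs | 1 | $p$ reals | $o(N^{1/2})$ |
| Half-block jackknife and Newton step | 2 | $2p+p(p+1)/2$ reals | $o(N^{7/8})$ |
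| Quarter-block extrapolation and Newton step | 2 | $2p+p(p+1)/2$ reals | $o(N^{11/12})$ |
| Theorem 4.2 | 1 | $(p/2K)\log_2N$ bits, plus any diverging number | all $K\le N$ |

For large blocks, each worker performs one fit on its reserved data, and only $O(\log m)$ workers perform additional pilot fits. No derivatives are transmitted. The burden moves to the coordinator, who must evaluate the model expectation $\mu$. Given $\mu$, the contraction in Lemma 3.1 solves (1) at a geometric rate.

## 8. Limitations and open problems

### 8.1 Misspecification and computation

Calibration uses correct specification in an essential way. Under misspecification the solution of (1) need not track the pooled MLE, whereas a Newton step still targets it. We also treat $\mu$ as exactly computable and give no running-time bound.

### 8.2 Finite samples and other regimes

The constants in Proposition 4.1 depend on the model and are not explicit. Theorem 6.3 lets $N\to\infty$ first and $b\to\infty$ second, and its one-round upper bound uses the shared seed. It does not determine the optimal gap for small $b$, for bounded $m$, or for $K=O(\log N)$. Growing dimension, dependent data and heterogeneous workers are not covered.

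## 9. Conclusion

In a correctly specified regular model of fixed dimension, with a locally uniformly asymptotically linear MLE, exponents such as $7/8$ and $11/12$ are properties of particular algorithms. One round reproduces the centralized MLE to first order for every partition count, as soon as $b-(p/2K)\log_2N\to\infty$. Outside the exception in Theorem 4.2(b), no protocol can do so with less. In the regime (12), a global synchronization is worth $\frac p2\log_2b+O(1)$ bits per worker.

## Statements

This note is theoretical and reports no simulations or timings. The external results used in the proofs are the standard facts (F1)–(F3), Le Cam's first and third lemmas, the Kolmogorov–Rogozin inequality, Zador's theorem, and the characterization of $\Delta_p$ stated in Section 6.1.

## A. Two Gaussian quantization bounds

Let $\phi$ be the standard normal density on $\mathbb R^p$, and $\bar\Phi$ the univariate normal tail function. A *kernel* is a family of measurable functions $\kappa_1,\dots,\kappa_L\ge0$ on $\mathbb R^p$ that sum to one. Let $X\sim\mathcal N(h,\mathrm{Id})$, and let the label $\mathsf M$ equal $l$ with probability $\kappa_l(X)$. Define
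$$
D_\kappa(h)=\mathbb E_h\|X-\mathbb E_h[X\mid\mathsf M]\|^2 .
$$

The next proof shows that the points served well by one label form tiny clusters that lie far apart. These clusters constitute a sphere packing.

**Lemma A.1** (Packing converse). *There are numbers $\gamma_L=(c_p-o(1))L^{-2/p}\log L$ such that, for every centered ellipsoid $H_0$ and every $L$,*
$$
\liminf_{T\to\infty}\ \inf_\kappa\ \operatorname{avg}_{TH_0}D_\kappa\ge\gamma_L.\tag{19}
$$

*Proof.* Fix $\varepsilon\in(0,1)$ and put
$$
\tau=L^{-2/p}(\log L)^2,\qquad\rho^2=(1-\varepsilon)\frac4p\log L,\qquad w(v)=\inf_{\|z\|\le4\sqrt\tau}\phi(v+z).
$$
For $L$ large, depending only on $p$ and $\varepsilon$, we have $\int w>1-\varepsilon$ and
$$
u^2\,\bar\Phi(u/2)>4\tau\qquad\text{for }4\sqrt\tau\le u\le2\rho.\tag{20}
$$
For $u\le1$, this holds because $\bar\Phi(1/2)>1/4$. For $u\ge1$, it holds because $\bar\Phi(\rho)=L^{-2(1-\varepsilon)/p+o(1)}$.

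Fix such an $L$. Let $H=TH_0$ and $H'=(T-\sqrt T)H_0$. The distance from $H'$ to the complement of $H$ tends to infinity with $T$. Over all of $\mathbb R^p$, the function $h\mapsto\min\{\phi(x-h),\phi(y-h)\}$ integrates to $2\bar\Phi(\|x-y\|/2)$. So for large $T$, and all $x,y\in H'$ with $\|x-y\|\le2\rho$,
$$
\int_H\min\{\phi(x-h),\phi(y-h)\}\,dh\ge\bar\Phi(\|x-y\|/2),\qquad\int_Hw(x-h)\,dh\ge1-\varepsilon.\tag{21}
$$

Take any kernel, and discard labels of probability zero. Put
$$
a_l(h)=\mathbb E_h[X\mid\mathsf M=l],\qquad e_l(x)=\int_H\phi(x-h)\|x-a_l(h)\|^2\,dh .
$$
By Tonelli's theorem,
$$
\int_HD_\kappa=\sum_l\int\kappa_l(x)e_l(x)\,dx\ge\int_{H'}\min_le_l(x)\,dx.\tag{22}
$$

*Clusters.* Let $E_l=\{x\in H':e_l(x)\le\tau\}$. Suppose $x,y\in E_l$ and $u=\|x-y\|\le2\rho$. Integrate the inequality $u^2\le2\|x-a_l(h)\|^2+2\|y-a_l(h)\|^2$ against the minimum in (21). This gives $u^2\bar\Phi(u/2)\le4\tau$, so $u<4\sqrt\tau$ by (20).

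Let $\mathcal S_l$ be a maximal $2\rho$-separated subset of $E_l$. Each $x\in E_l$ is within $2\rho$ of some $y\in\mathcal S_l$, and hence within $4\sqrt\tau$ of it. Therefore $\phi(x-h)\ge w(y-h)$ for all $h$.

Let $c_{l,y}$ be the mean of $a_l(h)$ over $H$ with weight $w(y-h)$. It is finite because $e_l(y)\le\tau$. Jensen's inequality and (21) give
$$
e_l(x)\ge(1-\varepsilon)\|x-c_{l,y}\|^2.\tag{23}
$$

*A codebook.* Let $\mathcal C$ consist of all the points $c_{l,y}$, together with the points of the grid $\sqrt{\tau/p}\,\mathbb Z^p$ that lie within $\sqrt\tau$ of $H'$. For every $x\in H'$ and every $l$,
$$
e_l(x)\ge(1-\varepsilon)\operatorname{dist}(x,\mathcal C)^2 .
$$
For $x\in E_l$ this is (23). For other $x$ it holds because $\operatorname{dist}(x,\mathcal C)^2\le\tau<e_l(x)$.

By the definition of $\Delta_p$, as $T\to\infty$ and uniformly in $\kappa$,
$$
\#\mathcal C\le(1+o(1))\,|H'|\,\big(L\Delta_p\rho^{-p}+(p/\tau)^{p/2}\big).
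$$
Apply (13) to the uniform law on $H_0$, rescaled to $H'$. With (22) and $|H'|/|H|\to1$, the left side of (19) is at least
$$
(1-\varepsilon)\,Q_p\,\big(L\Delta_p\rho^{-p}+(p/\tau)^{p/2}\big)^{-2/p}.
$$
The two terms in parentheses have orders $L(\log L)^{-p/2}$ and $L(\log L)^{-p}$. The bound is thus asymptotic to $(1-\varepsilon)^2c_pL^{-2/p}\log L$, and it does not depend on $H_0$. Let $\varepsilon\to0$ slowly with $L$, and put $\gamma_L=0$ for small $L$. □

The matching construction must work with packings that need not be lattices. We assign labels along translates of a dense periodic packing. A related link between colourings and packing density appears in McDiarmid and Reed (1999).

**Lemma A.2** (Packing construction). *For all large $L$ there are a period $\lambda>0$, a $\lambda\mathbb Z^p$-periodic labelling $\ell:\mathbb R^p\to\{1,\dots,L\}$, and a bounded, almost everywhere continuous function $F(z,u)$ with the following properties. It is $\lambda\mathbb Z^p$-periodic in $u$, it is determined by $u$ and $\ell(u+z)$, and*
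$$
\mathbb E\|F(Z,U)-Z\|^2\le(c_p+o(1))L^{-2/p}\log L,
$$
*where $U$ is uniform on $[0,\lambda)^p$ and independent of $Z$.*

*Proof.* Fix $\varepsilon\in(0,1/2)$. For a small $d>0$, choose $2d$-separated points $x_1,\dots,x_n\in[0,1-2d]^p$ with $nd^p\ge(1-\varepsilon)\Delta_p$. The set $\{x_i\}+\mathbb Z^p$ is again $2d$-separated. Choose an integer $s$ with $\sqrt p/s\le\varepsilon d$. Put $y_i=\lfloor sx_i\rfloor/s$ and $r=\lfloor L/s^p\rfloor$.

*Code points.* Tile $\mathbb R^p$ by the cubes $y+[0,1/s)^p$ with $y\in s^{-1}\mathbb Z^p$. In the closure of each cube place a translate of one optimal $nr$-point codebook for the uniform law on a cube. Index its points by pairs $(i,j)$ with $i\le n$ and $j\le r$. Let $c(x)$ be the code point nearest to $x$ among those belonging to the cube of $x$.

*Labels.* Give point $(i,j)$ of the cube with corner $y$ the label
$$
(\,y-y_i\bmod\mathbb Z^p,\ j\,).
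$$
There are $s^pr\le L$ labels. Let $\ell(x)$ be the label of $c(x)$.

The label $(y',j)$ occurs once in each cube with corner $y'+y_i+k$, for $i\le n$ and $k\in\mathbb Z^p$, and nowhere else. That cube contains the point $y'+x_i+k$ and has diameter at most $\varepsilon d$. Code points with the same label are therefore $2(1-\varepsilon)d$-separated.

*Scaling and decoding.* Dilate the whole construction by $\lambda=\rho/d$, where
$$
\rho^2=(1-2\varepsilon)^{-3}\,\frac4p\log L .
$$
Define $F$ by letting $u+F(z,u)$ be the code point nearest to $u$ among those with label $\ell(u+z)$. All ties are broken lexicographically. Then $\|F\|\le\lambda\sqrt p$, and $F$ has the stated periodicity and continuity.

*Error.* Since $U+Z$ is uniform modulo $\lambda$, (13) gives, as $L\to\infty$,
$$
\mathbb E\|c(U+Z)-(U+Z)\|^2=(Q_p+o(1))\frac{\lambda^2}{s^2(nr)^{2/p}}\le(Q_p+o(1))\frac{\rho^2}{((1-\varepsilon)\Delta_pL)^{2/p}}.
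$$
We always have $\|c(U+Z)-U\|\le\|Z\|+\varepsilon\rho$. If $\|Z\|<(1-2\varepsilon)\rho$, this distance is below half the separation, so $U+F(Z,U)=c(U+Z)$.

In every case $\|F(Z,U)\|\le\|Z\|+\varepsilon\rho$. The remaining contribution to the error is thus at most
$$
\mathbb E\big[(2\|Z\|+\varepsilon\rho)^2;\ \|Z\|\ge(1-2\varepsilon)\rho\big]=L^{-2/(p(1-2\varepsilon))+o(1)}=o(L^{-2/p}).
$$
Add the two contributions, and let $\varepsilon\to0$ slowly with $L$. □

## B. Passage to the Gaussian experiment

**Lemma B.1** (Localization). *Under Assumptions 2.1 and 2.2, with $d_{m,q}$ as in (18) and $\gamma_L$ as in Lemma A.1,*
$$
\liminf_{m\to\infty}\ \inf_q\ \operatorname{avg}_Cd_{m,q}\ge\gamma_L,
$$
*where $q$ ranges over the measurable maps from a block to $\{1,\dots,L\}$.*

*Proof.* Take any sequence $q_m$. For $\theta\in C$ and $T>0$, put $\theta_u=\theta+u/\sqrt m$ and
$$
\underline d_T(\theta)=\liminf_m\ \operatorname{avg}_{\|u\|\le T}\,d_{m,q_m}(\theta_u).
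$$
Choose a subsequence that attains this lower limit, and on which $(Z_{m,\theta},q_m)$ converges in law under $P_\theta$ to a pair $(X,\mathsf M)$. Let $\kappa_l(x)=P(\mathsf M=l\mid X=x)$.

Fix $u$ and let $h=\mathcal I(\theta)^{1/2}u$. By (F3) and Le Cam's first lemma, the $m$-sample laws at $\theta_u$ are contiguous to those at $\theta$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law of $(Z_{m,\theta},q_m)$ under $P_{\theta_u}$ is the previous limit tilted by $\exp(h^\top x-\|h\|^2/2)$. That is, $X\sim\mathcal N(h,\mathrm{Id})$, with the same kernel $\kappa$.

Apply Assumption 2.2 at $\theta_u$, and also at $\theta$ by way of contiguity. Subtracting the two expansions gives $Z_{m,\theta_u}=Z_{m,\theta}-h+o_p(1)$ under $P_{\theta_u}$. Hence $(Z_{m,\theta_u},q_m)\Rightarrow(X-h,\mathsf M)$.

Now, with $0/0=0$,
$$
d_{m,q_m}(\theta_u)=p-\sum_l\frac{\|\mathbb E_{\theta_u}[Z_{m,\theta_u}\mathbf 1\{q_m=l\}]\|^2}{P_{\theta_u}(q_m=l)}.
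$$
By (F2), each term whose denominator has a positive limit converges to its Gaussian counterpart. Any other term is at most $\mathbb E_{\theta_u}[\|Z_{m,\theta_u}\|^2\mathbf 1\{q_m=l\}]$, which tends to zero by (F2). Thus $d_{m,q_m}(\theta_u)\to D_\kappa(h)$.

By Fatou's lemma, $\underline d_T(\theta)$ is at least the average of $D_\kappa$ over the ellipsoid $\mathcal I(\theta)^{1/2}B(0,T)$. Lemma A.1 then gives $\liminf_{T\to\infty}\underline d_T(\theta)\ge\gamma_L$ for every $\theta\in C$.

Finally, $0\le d_{m,q}\le p$, so translating $C$ by $u/\sqrt m$ changes the average of $d_{m,q_m}$ by $o(1)$, uniformly over $\|u\|\le T$. Fubini's theorem and Fatou's lemma yield
$$
\liminf_m\operatorname{avg}_Cd_{m,q_m}\ge\operatorname{avg}_C\underline d_T\qquad\text{for every }T.
$$
A last application of Fatou's lemma, as $T\to\infty$, proves the claim. □
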